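# A short proof of the validity of lifted flow cover inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the lifted simple generalized flow cover inequalities of Gu, Nemhauser and Savelsbergh are valid. As in their construction, the cover must contain an inflow arc whose capacity is greater than the excess of the cover. We write their discontinuous superadditive function as a maximum of ramps and steps. Each of these pieces is a lower bound on the slack of the unlifted inequality, and the sum of two pieces is bounded by a third. The ramps alone yield their other family of lifted inequalities. As a by-product, we determine when the exact lifting function of a simple generalized flow cover inequality is superadditive on nonnegative arguments.

## 1. Introduction

Flow cover inequalities, due to Padberg, Van Roy and Wolsey [7] and Van Roy and Wolsey [9], are standard cutting planes for mixed 0-1 programs with fixed charges. Gu, Nemhauser and Savelsbergh [3] strengthened them by superadditive lifting, a method that originates with Wolsey [10] and is developed in [4] and by Atamtürk [1]. Their main result [3, Theorem 12] is the validity of the *lifted simple generalized flow cover inequality* (LSGFCI). They also obtain a second family, the *lifted flow cover inequalities* (LFCIs) [3, Theorem 8].

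The proof for LSGFCIs in [3] first solves a parametric mixed integer program, whose value $f$ is described in six cases. It then introduces a function $g\le f$, described in five cases. The superadditivity of $g$ is referred to an appendix, where one auxiliary function is treated in four cases and a second is reduced to the first in three more.

The closest other work is that of Marchand and Wolsey [6], who derive flow cover inequalities from a 0-1 knapsack set with one continuous variable. Louveaux and Wolsey [5] treat single-node flow sets through this reduction and through mixed integer rounding. For a textbook account of the case with only inflow arcs, see Conforti, Cornuéjols and Zambelli [2, Chapter 7]. For a geometric view of lifting, see Richard and Tawarmalani [8]. When the continuous variable of the knapsack set has no upper bound, the lifting function is continuous. The function $g$ can have jumps, which exploit such a bound and give stronger coefficients. We know of no earlier proof that retains the jumps and avoids a case analysis like that of [3].

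Our proof rests on the observation that $g$ is a maximum of elementary functions, which we call ramps and steps. To bound $g(u+v)$ from below, it is then enough to name one of them, and we never need to locate $u+v$ among the breakpoints. Nor do we need to compute $f$. Two ingredients are borrowed, and both are proved again here. The aggregation in Lemma 1 follows [6] and [3], and Proposition 1 is the usual principle of superadditive lifting.

Section 2 describes the slack of a flow cover inequality, and Section 3 introduces the ramps. Section 4 derives the LFCIs, for which rounding already gives a short route, see [5]. Section 5 proves the main theorem, using only Sections 2 and 3. Section 6 is a supplement on the exact lifting function.

## 2. Flow cover inequalities

Let $N$ be partitioned into inflow arcs $N^+$ and outflow arcs $N^-$, with capacities $m_j>0$, and let

$$X=\Big\{(x,y)\in \mathbb R_+^N\times\{0,1\}^N:\ \sum_{j\in N^+}x_j-\sum_{j\in N^-}x_j\le d,\ \ x_j\le m_jy_j,\ j\in N\Big\}.\tag{1}$$

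Fix a *flow cover*, that is, sets $C^+\subseteq N^+$ and $C^-\subseteq N^-$ with excess

$$\lambda=\sum_{j\in C^+}m_j-d'>0,\qquad\text{where } d'=d+\sum_{j\in C^-}m_j .$$

We assume throughout that $C^{++}=\{j\in C^+:m_j>\lambda\}$ is nonempty. The superadditive functions of [3] are defined only in this case.

The inequality to be lifted involves $C^+$ and a set $D\subseteq N^-\setminus C^-$. We will take $D=\emptyset$ for LFCIs and $D=N^-\setminus C^-$ for LSGFCIs. Put

$$K=\{j\in C^+\cup D:m_j>\lambda\},\qquad a(T)=\sum_{j\in T}(m_j-\lambda)\quad\text{for }T\subseteq K .$$

The inequality is $\sigma\ge0$, where

$$\sigma=d'-\sum_{j\in C^+}x_j-\sum_{j\in C^{++}}(m_j-\lambda)(1-y_j)+\sum_{j\in D\cap K}\lambda y_j+\sum_{j\in D\setminus K}x_j.\tag{2}$$

For real $z$, let $X(z)$ consist of the vectors $(x_j,y_j)_{j\in C^+\cup D}$ with $0\le x_j\le m_jy_j$, $y_j\in\{0,1\}$ and

$$\sum_{j\in C^+}x_j-\sum_{j\in D}x_j\le d'-z.\tag{3}$$

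The *lifting function* $f(z)$ is the minimum of $\sigma$ over $X(z)$, or $+\infty$ if $X(z)$ is empty. With a point of $X(z)$ we associate

$$S=\{j\in C^{++}:y_j=0\}\cup\{j\in D\cap K:y_j=1\},\qquad s=\sum_{j\in C^+\setminus S}(m_j-x_j)+\sum_{j\in D\setminus K}x_j\ \ge 0 .$$

**Lemma 1.** *Every point of $X(z)$ satisfies $\sigma=(|S|-1)\lambda+s$ and $\sigma\ge z-a(S)$.*

*Proof.* Substitute $d'=\sum_{j\in C^+}m_j-\lambda$ in (2). Each arc of $S$ then contributes $\lambda$ to $\sigma+\lambda$, and the other arcs contribute $s$ in total. The same substitution in (3) gives

$$z+\lambda\le\sum_{j\in C^+}(m_j-x_j)+\sum_{j\in D}x_j\le\sum_{j\in S}m_j+s=a(S)+\sigma+\lambda.\qquad\square$$

## 3. Sequence independent lifting with ramps

The arcs to be lifted form the set $J=N\setminus(C^+\cup D)$. For $j\in J$, let $z_j=x_j$ if $j\in N^+$, let $z_j=m_j-x_j$ if $j\in C^-$, and let $z_j=-x_j$ otherwise. A function $g$ is *superadditive* if $g(u)+g(v)\le g(u+v)$ whenever $u$, $v$ and $u+v$ lie in its domain.

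**Proposition 1.** *Let $g\le f$ be superadditive on $\mathbb R$, with $g(0)=0$. If $h_j(x_j,y_j)\le g(z_j)$ on $X$ for each $j\in J$, then $\sum_{j\in J}h_j\le\sigma$ is valid for $X$. When $D=N^-\setminus C^-$, the domain $\mathbb R_+$ suffices.*

*Proof.* The flow constraint in (1) is (3) with $z=\sum_{j\in J}z_j$. Hence $\sum h_j\le\sum g(z_j)\le g(z)\le f(z)\le\sigma$. When $D=N^-\setminus C^-$, all $z_j$ are nonnegative. □

Let $(A_i)$ be a nondecreasing sequence, indexed by the integers or by the nonnegative integers, such that

$$A_{i+k}\le A_i+A_k,\qquad\text{and}\qquad a(T)\le A_i\ \text{ whenever } T\subseteq K,\ |T|\le i.\tag{4}$$

Put $M_i=A_i+i\lambda$ and define the $i$th *ramp* by

$$R_i(z)=\min\{i\lambda,\ z-A_i\}.$$

It equals $z-A_i$ for $z\le M_i$ and $i\lambda$ for $z\ge M_i$.

**Lemma 2.** *The ramps have the following properties.*

1. $R_i\le f$.
2. $R_i(u)+R_k(v)\le R_{i+k}(u+v)$.
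3. *If $M_i-\lambda\le z\le M_{i+1}-\lambda$, then $R_i(z)=\max_kR_k(z)\ge(i-1)\lambda$.*

*Proof.* 1. Apply Lemma 1. If $|S|>i$, then $\sigma\ge i\lambda$. Otherwise $\sigma\ge z-a(S)\ge z-A_i$.

2. The left side is at most $(i+k)\lambda$ and at most $u+v-A_i-A_k\le u+v-A_{i+k}$.

3. The hypothesis says that $z-A_i\ge(i-1)\lambda$ and $z-A_{i+1}\le i\lambda$. Thus $R_k(z)\le(i-1)\lambda\le R_i(z)$ for $k<i$, and $R_k(z)\le z-A_{i+1}\le R_i(z)$ for $k>i$. □

## 4. Lifted flow cover inequalities

Take $D=\emptyset$ and let $\overline m=\max_{j\in C^+}m_j$. The function used in [3] for this case is

$$\hat g(z)=\begin{cases}z-i\overline m+i\lambda& i\overline m-\lambda\le z\le i\overline m,\\ i\lambda& i\overline m\le z\le(i+1)\overline m-\lambda,\end{cases}\qquad i\in\mathbb Z .$$

**Theorem 1** ([3, Theorem 8]). *Let $L^+\subseteq N^+\setminus C^+$, let $L^-$ and $L^{--}$ partition $N^-\setminus C^-$, and let $\beta_j=m_j-\hat g(m_j)$. Then every point of $X$ satisfies the LFCI*

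$$\begin{aligned}\sum_{j\in C^+\cup L^+}x_j&+\sum_{j\in C^{++}}(m_j-\lambda)(1-y_j)-\sum_{j\in L^+}\beta_jy_j\\&\le d'-\sum_{j\in C^-}\hat g(m_j)(1-y_j)-\sum_{j\in L^-}\hat g(-m_j)y_j+\sum_{j\in L^{--}}x_j .\end{aligned}$$

*Proof.* The sequence $A_i=i(\overline m-\lambda)$, $i\in\mathbb Z$, is increasing and satisfies (4). By Lemma 2, $\hat g=\max_iR_i$, and so $\hat g$ is superadditive and at most $f$. Both $\hat g(z)$ and $z-\hat g(z)$ are nondecreasing and vanish at $0$. It follows, for $y_j=0$ and for $y_j=1$, that

$$\begin{aligned}x_j-\beta_jy_j&\le\hat g(x_j)&&\text{for } j\in L^+,\\ 0&\le \hat g(x_j)&&\text{for } j\in N^+\setminus(C^+\cup L^+),\\ \hat g(m_j)(1-y_j)&\le\hat g(m_j-x_j)&&\text{for } j\in C^-,\\ \hat g(-m_j)y_j&\le\hat g(-x_j)&&\text{for } j\in L^-,\\ -x_j&\le\hat g(-x_j)&&\text{for } j\in L^{--}.\end{aligned}$$

Now apply Proposition 1. □

## 5. Lifted simple generalized flow cover inequalities

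From now on, $D=N^-\setminus C^-$, $L^-=D\cap K$ and $L^{--}=D\setminus K$. List $K=C^{++}\cup L^-$ as $j_1,\dots,j_r$ in order of nonincreasing capacity, and let

$$A_i=\sum_{k=1}^{\min\{i,r\}}(m_{j_k}-\lambda),\qquad i=0,1,2,\dots$$

The increments of this sequence are nonnegative and nonincreasing, and (4) holds. For $i\le r$, the number $M_i=A_i+i\lambda$ is the sum of the $i$ largest capacities in $K$.

We first recall the function of [3]. Let

$$\mu=\min_{j\in C^{++}}m_j,\qquad m=\sum_{j\in(C^+\cup D)\setminus K}m_j,\qquad d''=d'+\sum_{j\in D}m_j=M_r-\lambda+m,$$

and let $t$ be the largest index with $m_{j_t}=\mu$. For $1\le i<t$, put $\tau_i=M_i$. For $t\le i<r$, put

$$\rho_i=\max\{0,\ m_{j_{i+1}}-\mu+\lambda-\min\{m,\lambda\}\},\qquad\tau_i=M_i-\lambda+\min\{m,\lambda\}+\rho_i .$$

Then

$$g(z)=\begin{cases}0&0\le z\le M_1-\lambda,\\ z-M_i+i\lambda&M_i-\lambda<z\le\tau_i,\quad 1\le i<r,\\ i\lambda&\tau_i<z\le M_{i+1}-\lambda,\quad 1\le i<r,\\ z-M_r+r\lambda&M_r-\lambda<z\le d''.\end{cases}$$

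The intervals printed in [3, Section 6] overlap at $\tau_i$. We take the left-hand value there, as the appendix of [3] does. Example 1 below shows that the other value can be invalid.

For $i\ge1$, define the $i$th *step* by

$$H_i(z)=\begin{cases}i\lambda&z>\theta_i,\\0&z\le\theta_i,\end{cases}\qquad\text{where }\ \theta_i=\max\{M_i-\lambda+m,\ M_{i+1}-\mu\}.$$

Since $M_{i+1}-\mu$ is at least $M_i$ for $i<t$ and less than $M_i$ for $i\ge t$, the definition of $\tau_i$ reduces to $\tau_i=\min\{M_i,\theta_i\}$ for $1\le i<r$.

**Lemma 3.** *For $0\le z\le d''$,*

$$g(z)=\max\{R_0(z),\,R_1(z),\,H_1(z),\,R_2(z),\,H_2(z),\dots\}.\tag{5}$$

*Proof.* On $[0,M_1-\lambda]$, all steps vanish and the largest ramp is $R_0=0$.

On $(M_i-\lambda,M_{i+1}-\lambda]$ with $1\le i<r$, the steps of index above $i$ vanish, and those of index below $i$ are at most $(i-1)\lambda$. By Lemma 2(3), the maximum is $\max\{R_i(z),H_i(z)\}$. This is $i\lambda$ if $z>\min\{M_i,\theta_i\}$ and $z-A_i$ otherwise.

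On $(M_r-\lambda,d'']$, the ramps and steps of index below $r$ are at most $(r-1)\lambda<z-A_r$. The remaining steps vanish, and the largest remaining ramp equals $z-A_r$. □

We use (5) to extend $g$ to $\mathbb R_+$. The maximum is attained, because $H_i(z)=0$ and $R_i(z)=z-A_r$ for all large $i$. The function $g$ is nonnegative and nondecreasing, and $g(0)=0$.

**Theorem 2** (cf. [3, Theorem 11]). *On $\mathbb R_+$, the function $g$ is at most $f$ and is superadditive.*

*Proof.* By Lemma 2(1), every ramp is at most $f$. In particular $f\ge R_0=0$. To prove $g\le f$, it therefore remains to show that $\sigma\ge i\lambda$ on $X(z)$ when $z>\theta_i$. This follows from Lemma 1 if $|S|>i$, so let $|S|\le i$. By the same lemma,

$$M_i-\lambda+m<z\le a(S)+\sigma\le M_i-\lambda+s,$$

so $s>m$. The arcs outside $K$ contribute at most $m$ to $s$, and hence some arc of $C^{++}$ is not in $S$. Adding it to $S$ shows that $a(S)+\mu-\lambda\le A_{i+1}$. Therefore

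$$\sigma\ge z-A_{i+1}+\mu-\lambda=i\lambda+z-(M_{i+1}-\mu),\tag{6}$$

which exceeds $i\lambda$.

Next we show that $g(u)+g(v)\le g(u+v)$. By monotonicity, we may assume that $g(u)$ and $g(v)$ are positive. They are then attained in (5) at indices $i\ge1$ and $k\ge1$. If both are attained by ramps, Lemma 2(2) applies. Otherwise we may assume that $g(v)=H_k(v)=k\lambda$. Since $\mu\le M_1$ and the increments of $(M_h)$ are nonincreasing,

$$v>\theta_k\ge M_{k+1}-M_1\ge M_{h+k}-M_h\qquad\text{for all }h\ge1 .$$

Taking $h=i$ gives $v-A_{i+k}\ge k\lambda-A_i$. Taking $h=i$ and $h=i+1$ gives $\theta_i+v\ge\theta_{i+k}$. Consequently

$$R_{i+k}(u+v)\ge R_i(u)+k\lambda,\qquad\text{and}\qquad H_{i+k}(u+v)=H_i(u)+k\lambda\ \text{ if }u>\theta_i .$$

So $g(u+v)\ge g(u)+k\lambda$, whether $g(u)$ is attained by $R_i$ or by $H_i$. □

**Theorem 3** ([3, Theorem 12]). *For each $j\in N^+\setminus C^+$, let $(\alpha_j,\beta_j)$ be either $(0,0)$ or $(1,M_i-i\lambda)$ for some $i$ with $m_j\le M_i$. Then every point of $X$ satisfies the LSGFCI*

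$$\begin{aligned}\sum_{j\in C^+}x_j&+\sum_{j\in C^{++}}(m_j-\lambda)(1-y_j)+\sum_{j\in N^+\setminus C^+}(\alpha_jx_j-\beta_jy_j)\\&\le d'-\sum_{j\in C^-}g(m_j)(1-y_j)+\sum_{j\in L^-}\lambda y_j+\sum_{j\in L^{--}}x_j.\end{aligned}\tag{7}$$

*Proof.* We apply Proposition 1 to $g$, recalling that $g\ge0$. For $j\in C^-$, the term $h_j=g(m_j)(1-y_j)$ is zero unless $y_j=0$, and then it equals $g(z_j)$. For $j\in N^+\setminus C^+$, the term $h_j=\alpha_jx_j-\beta_jy_j$ is zero unless $\alpha_j=y_j=1$. In that case $x_j\le M_i$ gives $h_j=x_j-A_i=R_i(x_j)\le g(z_j)$. □

The coefficients prescribed in [3] are $(1,M_i-i\lambda)$ for $M_i-\lambda<m_j<M_i$ and $(0,0)$ for $M_i\le m_j\le M_{i+1}-\lambda$. Theorem 3 allows both, so the proof of the main theorem is complete.

*Example 1.* Take $x_1-x_2-x_3\le0$ with capacities $5,3,3$, and let $C^+=\{1\}$ and $C^-=\{3\}$. Then $\lambda=2$, $\tau_1=3$, and (7) reads

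$$x_1+3(1-y_1)\le3-g(3)(1-y_3)+2y_2 .$$

Here $g(3)=0$. The right-hand limit of $g$ at $3$ is $2$, and using it would cut off the origin.

## 6. The exact lifting function

The same method describes $f$ itself, in the setting of Section 5. For $i\ge1$, let $B_i=A_{i+1}-(\mu-\lambda)$ and

$$P_i(z)=\begin{cases}\min\{i\lambda,\ z-B_i\}&z>M_i-\lambda+m,\\0&\text{otherwise.}\end{cases}$$

On $\mathbb R_+$, let $F=\max\{R_0,R_1,P_1,R_2,P_2,\dots\}$. This function is nonnegative and nondecreasing. Moreover $F\ge g$, because $P_i(z)=i\lambda$ for $z>\theta_i$. The next statement is another form of [3, Theorem 10].

**Theorem 4.** *We have $F\le f$ on $\mathbb R_+$, with equality on $[0,d'']$.*

*Proof.* The derivation of (6) used only $|S|\le i$ and $z>M_i-\lambda+m$. Hence $P_i\le f$, and so $F\le f$.

For the converse, break ties so that $j_t\in C^{++}$, and let $T_i=\{j_1,\dots,j_i\}$. Given $T\subseteq K$, we can choose a point with $S=T$, with the arcs of $T\cap L^-$ saturated, and with any value of $s$ between $0$ and $m+\sum_{j\in C^{++}\setminus T}m_j$. This point satisfies (3) with equality for $z=\sigma+a(T)$. Therefore

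$$f(z)\le z-a(T)\qquad\text{if}\quad 0\le z+\lambda-\sum_{j\in T}m_j\le m+\sum_{j\in C^{++}\setminus T}m_j.\tag{8}$$

Taking $T=K$ settles the interval $(M_r-\lambda,d'']$. Since $f$ is nondecreasing, taking $T=T_{i+1}$ gives $f(z)\le i\lambda$ for $z\le M_{i+1}-\lambda$ and $0\le i<r$.

There remains the case in which $M_i-\lambda<z\le M_{i+1}-\lambda$, $1\le i<r$ and $F(z)<i\lambda$. Here $z+\lambda-M_i<\lambda<\mu$. If $i<t$ or $z\le M_i-\lambda+m$, then (8) applies to $T_i$ and gives $f(z)\le z-A_i=R_i(z)$. Otherwise $P_i(z)<i\lambda$ implies $z<M_{i+1}-\mu\le M_i$. Then (8) applies to $T_{i+1}\setminus\{j_t\}$ and gives $f(z)\le z-B_i=P_i(z)$. □

In [3, Corollary 2], superadditivity of $f$ is deduced from conditions that force $f=g$. It holds more widely, and we have not seen the following characterization elsewhere.

**Theorem 5.** *The function $f$ fails to be superadditive on $[0,d'']$ if and only if $t=1<r$ and $\rho_1>0$. If $t\ge2$, then (7) remains valid with $F$ in place of $g$.*

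*Proof.* Suppose that $t\ge2$. Then $A_1\ge\mu-\lambda$ and $A_2\ge2(\mu-\lambda)$. As the increments of $(A_i)$ are nonincreasing, for $i,k\ge1$ we have

$$A_i+B_k\ge A_i+A_{k+1}-A_1\ge A_{i+k},\qquad B_i+B_k\ge A_{i+1}+A_{k+1}-A_2\ge A_{i+k}.$$

Thus, if $F(u)$ and $F(v)$ are positive and attained at indices $i$ and $k$, their sum is at most $R_{i+k}(u+v)$. Together with monotonicity, this makes $F$ superadditive on $\mathbb R_+$. The proof of Theorem 3 then applies to $F$.

Suppose that $t=1$, and that $r=1$ or $\rho_1=0$. For $1\le i<r$ we have $\rho_i=0$, so $\theta_i=M_i-\lambda+m$ and $P_i=H_i$. For $i\ge r$, both functions vanish on $[0,d'']$. Hence $f=g$ on this interval, and Theorem 2 applies.

Finally, suppose that $t=1<r$ and $\rho_1>0$. Since $m_{j_2}<\mu=M_1$, we must have $m<\lambda$ and $\rho_1<\lambda-m$. Let

$$u=M_1-\lambda+m+\rho_1/2=m_{j_2}-\rho_1/2,$$

so that $2u=M_2-\lambda+m\le d''$. Then $f(u)\ge P_1(u)=\lambda-\rho_1/2$, while (8) with $T=T_2$ gives $f(2u)\le\lambda+m<2f(u)$. □

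In particular, the exact lifting function can be used whenever $C^{++}$ has at least two arcs.

*Example 2.* Take $x_1+x_2-x_3-x_4-x_5\le-3$ with capacities $14,14,12,2,25$, and let $C^+=\{1,2\}$ and $C^-=\{5\}$. Then $\lambda=6$, $m=2$ and $t=2$. Since $g(25)=9$ and $F(25)=11$, Theorem 5 improves the coefficient of $1-y_5$ in the LSGFCI and gives

$$x_1+x_2+8(1-y_1)+8(1-y_2)\le22-11(1-y_5)+6y_3+x_4 .$$
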